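\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Estimating a function of the parameters in a general model with bounded variance: existence and the exact second-order cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a statistical model and a function $g$ of its parameter, we ask when sequential sampling can keep the mean squared error, and hence the variance, below a prescribed level $b$ at every parameter value, and how many observations this takes. We first obtain a necessary and sufficient condition for existence. It applies to all exponential families, all discrete models and all families of unimodal densities, parametric or not. For smooth models with any number of nuisance parameters, we then show that whenever the guarantee is possible, it costs only a bounded number of observations beyond the Cram\'er--Rao sample size. We determine all attainable bounds on this excess by an explicit inequality along the gradient lines of $g$. Four illustrations follow. In particular, no sequential procedure estimates the mean of a gamma population with bounded mean squared error if the shape is entirely unknown, whereas if any positive lower bound on the shape is available, ignorance of the shape costs between one and two observations.
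\end{abstract}

\section{Introduction}

Estimates with a prescribed precision are needed in reliability, medicine, insurance and simulation. The sample size that delivers the precision usually depends on unknown parameters, so it must be chosen from the data. Hu, Alanazi and Wang (2023) studied this problem for a function $g(\beta)$ of the scale of a gamma population with known shape. They stop when the estimated variance of the maximum likelihood estimator (MLE) falls below $b$, analyze the rule as $b\to0$ under a growth condition on $g''$, and ask whether that condition can be weakened. Their guarantee is approximate, and their simulated variances exceed $b$ by as much as $44\%$. Two questions lie behind their work. Which functions, in which models, can really be estimated with a prescribed precision? And what is the least number of observations needed?

Exact guarantees have been obtained one family at a time. For example, Stein (1945) and Simons (1968) treated interval estimation of a normal mean; Birnbaum and Healy (1960) gave two-stage estimators with prescribed variance for several classical families; Mahmoudi and Roughani (2015) treated the gamma scale with known shape; and Mendo (2024) treated Bernoulli odds and log odds. On the negative side, Singh (1963) showed that continuity in total variation is necessary for intervals of arbitrarily small fixed width, and Blum and Rosenblatt (1966) and Takada (1998) gave further nonexistence results. Continuity does not suffice for an unbounded loss such as squared error.

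There is also a rich asymptotic theory. Anscombe (1952), Grambsch (1983) and Yu (1989) justified stopping by estimated information to first order; Woodroofe (1977) and Hall (1981) gave second-order expansions for purely sequential and three-stage rules; and Woodroofe (1985) and Tahir (1994) proved second-order optimality, under loss plus sampling cost, for the normal mean and for the mean of a one-parameter exponential family. Closest to our second result, Takeuchi and Akahira (1988) and Okamoto et al.\ (1991) computed second-order variances of sequential likelihood estimators, and discovered that stopping can remove the loss due to Efron's (1975) curvature. The function $R$ in \eqref{R} is built from geometric quantities of the kind they use. These optimality results do not impose an exact bound on the risk over the parameter space.

In this paper we answer both questions for general models. Theorem \ref{exist} characterizes the functions that can be estimated with any prescribed mean squared error. Theorem \ref{main} characterizes, in smooth multiparameter models, all second-order sample size bounds that are compatible with the exact guarantee. Its lower bound covers arbitrary stopping rules and arbitrary, possibly biased, estimators. We know of no earlier characterization of either kind.

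Section \ref{S2} deals with existence and Section \ref{S3} with the sample size. Section \ref{S4} contains the illustrations, and Section \ref{S5} concludes.

\section{Preliminaries, a localizing rule, and existence}\label{S2}

Let $X_1,X_2,\dots$ be independent with a common law $P_\theta$, where $\theta$ ranges over an arbitrary set $\Theta$. The laws are distinct and have densities $p_\theta$ with respect to a $\sigma$-finite measure $\nu$ on a countably generated $\sigma$-field. We give $\Theta$ the metric $\|p_\theta-p_\eta\|_1$, in which it is separable. Let $g:\Theta\to\mathbb R$.

A \emph{procedure} $(N,T)$ consists of a stopping time $N$, possibly randomized and finite with probability one (w.p.1) under every $\theta$, and an estimator $T$ determined at time $N$. We call it \emph{$b$-valid} if
\begin{equation}\label{valid}
\E_\theta\{T-g(\theta)\}^2\le b\quad\text{for every }\theta\in\Theta .
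\end{equation}
This implies $\V_\theta[T]\le b$, and is equivalent to it for unbiased $T$. A bound on the variance alone would be met by a constant estimator.

We use one condition on the model and one on $g$.
\begin{enumerate}
\item[(C1)] For every $\theta$ and every measurable set $B$, the sets $B\cap\{p_\eta\le y\}$, with $\eta\in\Theta$ and $y>0$, form a Glivenko--Cantelli class for $P_\theta$. That is, their empirical frequencies converge to their probabilities uniformly, in outer probability.
\item[(C2)] For every $\theta$ there is $\delta\in(0,1)$ such that
\[
P_\theta\{p_\eta(X_1)\le |g(\eta)|^{-\delta}\}\ge\delta\quad\text{whenever }|g(\eta)|\ge1/\delta .
\]
\end{enumerate}
Classical uniform laws of large numbers, applied to $P_\theta(\cdot\mid B)$, give (C1) in the following cases:
\begin{enumerate}
\item[(i)] any subfamily of an exponential family, where the level sets are half-spaces in the sufficient statistic;
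\item[(ii)] any model on a countable sample space;
\item[(iii)] any family of densities on the line with a bounded number of modes;
\item[(iv)] any family of Lebesgue densities on $\mathbb R^k$ with convex upper level sets (Ranga Rao, 1962).
\end{enumerate}
Condition (C2) says that a law with a huge value of $g$ has a polynomially small density on a non-negligible part of the sample space.

We first build a test whose error is small even when weighted by the loss. The use of density comparison sets goes back to Hoeffding and Wolfowitz (1958) and Yatracos (1985).

\begin{lemma}\label{test}
Assume (C1) and (C2). For every $\theta$ and every neighborhood $V$ of $\theta$, there are an integer $n$ and a measurable set $A$ of samples of size $n$ such that $P_\theta^n(A)>3/4$ and
\[
P_\eta^n(A)\le\tfrac1{16}\{1+|g(\eta)-g(\theta)|\}^{-4}\quad\text{for all }\eta\notin V .
\]
\end{lemma}

\begin{proof}
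Choose $s>0$ with $\int(p_\theta-p_\eta)^+d\nu\ge3s$ for $\eta\notin V$. Choose a simple function $\tilde p=\sum_{i=1}^k y_i\mathbb I_{B_i}\le p_\theta$, with disjoint $B_i$ and $y_i>0$, such that $\int(p_\theta-\tilde p)d\nu\le s$. The set $D_\eta=\bigcup_i(B_i\cap\{p_\eta\le y_i\})$ satisfies
\[
P_\theta(D_\eta)-P_\eta(D_\eta)\ge\int(\tilde p-p_\eta)^+d\nu\ge2s,\qquad\eta\notin V.
\]
Take $\delta$ from (C2), and a set $B_0$ with $\nu(B_0)<\infty$ and $P_\theta(B_0)\ge1-\delta/4$. When $|g(\eta)|\ge1/\delta$, the set $D'_\eta=B_0\cap\{p_\eta\le|g(\eta)|^{-\delta}\}$ satisfies
\[
P_\theta(D'_\eta)\ge3\delta/4,\qquad P_\eta(D'_\eta)\le\nu(B_0)|g(\eta)|^{-\delta}.
\]
By (C1), for all large $n$ there is a measurable $A$ with $P^n_\theta(A)>3/4$ on which the empirical frequencies of all the sets $D_\eta$ and $D'_\eta$ are within $\min(s,\delta/4)$ of their $P_\theta$-probabilities.

Hoeffding's inequality for $D_\eta$ gives $P_\eta^n(A)\le e^{-2ns^2}$ for $\eta\notin V$. Also, on $A$ at least $n\delta/2$ observations fall in $D'_\eta$. Hence there is $G\ge2$, independent of $n$, such that
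\[
P_\eta^n(A)\le2^n\{\nu(B_0)|g(\eta)|^{-\delta}\}^{n\delta/2}\le|g(\eta)|^{-n\delta^2/4}\quad\text{if }|g(\eta)|\ge G.
\]
Use the first bound when $|g(\eta)|<G$ and the second otherwise, and take $n$ large.
\end{proof}

Now attach to each $\theta$ a neighborhood $V_\theta$ and a number $m_\theta\ge1$, and let $(n_\theta,A_\theta)$ be given by Lemma \ref{test}. The open sets $U_\theta=\{\eta:P_\eta^{n_\theta}(A_\theta)>3/4\}$ cover $\Theta$, so countably many of them, indexed by $\theta_1,\theta_2,\dots$, also do. Cut the data into consecutive blocks of length $n_{\theta_j}$, and let $S_{jk}$ count how many of the first $k$ blocks lie in $A_{\theta_j}$. For $0<\eps\le1/2$ put $k_j=\lceil j+1+m_{\theta_j}+\log_2(1/\eps)\rceil$. The \emph{localizing rule} is
\begin{equation}\label{loc}
\sigma=\inf\{kn_{\theta_j}:\ j\ge1,\ k\ge k_j,\ S_{jk}\ge k/2\}.
\end{equation}
It reports $\vartheta=\theta_j$ for the smallest $j$ attaining the infimum. Note that $\sigma\ge m_\vartheta$.

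\begin{lemma}\label{loclem}
For every compact $K\subset\Theta$ and $q\ge1$, we have $\sup_{\theta\in K}\E_\theta\sigma^q\le C\log^q(1/\eps)$ with $C$ free of $\eps$. Moreover, for every $\theta\in\Theta$,
\begin{equation}\label{locerr}
\E_\theta\big[\{1+|g(\theta)-g(\vartheta)|\}^2\,\mathbb I(\theta\notin V_\vartheta)\big]\le\eps .
\end{equation}
\end{lemma}

\begin{proof}
If $\theta\in U_{\theta_j}$ and $k\ge k_j$, Hoeffding's inequality gives $P_\theta(\sigma>kn_{\theta_j})\le e^{-k/8}$. Finitely many $U_{\theta_j}$ cover $K$, so the first claim follows. If $\theta\notin V_{\theta_j}$, put $w_j=1+|g(\theta)-g(\theta_j)|$. Then
\[
P_\theta(S_{jk}\ge k/2)\le2^k(w_j^{-4}/16)^{k/2}\le2^{-k}w_j^{-2}.
\]
Summing over $k\ge k_j$ and over $j$ bounds the left side of \eqref{locerr} by $\sum_j2^{1-k_j}\le\eps$.
\end{proof}

\begin{theorem}\label{exist}
Assume (C1). A $b$-valid procedure exists for every $b>0$ if and only if $g$ is continuous and satisfies (C2). In that case $N$ can be taken to have all moments finite. If (C2) fails, then no procedure is $b$-valid for any $b<\infty$, whether or not (C1) holds.
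\end{theorem}

\begin{proof}
For sufficiency, choose $V_\theta$ on which $|g-g(\theta)|^2\le b/2$, and run \eqref{loc} with $m_\theta=1$ and $\eps=\min(b,1)/2$. By Lemma \ref{loclem}, the procedure $(\sigma,g(\vartheta))$ has the required properties.

Conversely, let $(N,T)$ be $b$-valid and fix $\theta$. Choose $n$ and $C$ so that the event
\[
A=\Big\{N\le n,\ |T|\le C,\ \max_{i\le n}p_\theta(X_i)\le C\Big\}
\]
has $P_\theta(A)\ge1/2$. If (C2) fails at $\theta$, then for arbitrarily small $\delta\le1/(4n)$ there is $\eta$ with $|g(\eta)|\ge1/\delta$ and $P_\theta\{p_\eta\le|g(\eta)|^{-\delta}\}<\delta$. Changing measure on the part of $A$ where $X_1,\dots,X_n$ all avoid this set gives
\[
P_\eta(A)\ge(|g(\eta)|^{-\delta}/C)^n(1/2-n\delta)\ge|g(\eta)|^{-1/4}/(4C^n).
\]
Then $b\ge(|g(\eta)|-C)^2|g(\eta)|^{-1/4}/(4C^n)$, which is false for small $\delta$.

Continuity follows by Singh's (1963) argument. By Chebyshev's inequality, the event $\{N\le n,\ |T-g(\theta)|\le2\sqrt b\}$ has $P_\theta$-probability above $1/2$ for some $n$. The same holds under $P_\eta$ for $\eta$ near $\theta$. This event therefore meets $\{|T-g(\eta)|\le2\sqrt b\}$, so that $|g(\eta)-g(\theta)|\le4\sqrt b$. If $b$ can be arbitrarily small, $g$ is continuous.
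\end{proof}

A safeguard such as \eqref{loc} matters even for bounded $g$. Consider the plug-in rule of Hu et al.\ (2023) for the gamma survival probability $\Pr(X>x_0)$, with known shape $\alpha$ and a fixed pilot size $m$. For small $b$ it stops at time $m$ whenever the MLE of the scale is below $x_0/\log(1/b)$, and it then returns a value near $0$. This event has probability of order $\{\log(1/b)\}^{-m\alpha}$. Since the estimator is bounded and consistent, its variance is at least of that order, and so is not $O(b)$. Their Theorem 2.2 thus needs a further assumption in this example.

\section{Optimal sample size, a three-stage procedure, and properties}\label{S3}

Throughout this section the model is smooth in the following sense.
\begin{enumerate}
\item[(C3)] $\Theta\subset\mathbb R^d$ is open and connected, and its Euclidean topology is that of Section \ref{S2}. The densities are positive, and $g$ and $\ell_\theta(x)=\log p_\theta(x)$ are infinitely differentiable in $\theta$. The Fisher information $I(\theta)$ is positive definite. For all compact $K$ and all $k,q\ge1$,
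\[
\sup_{\theta\in K}\E_\theta\sup_{\eta\in K}|\nabla^k\ell_\eta(X_1)|^q<\infty .
\]
\end{enumerate}
Expectations of polynomials in the derivatives of $\ell_\theta$ are then smooth in $\theta$, and may be differentiated under the integral sign. On $\Theta_+=\{\nabla g\ne0\}$ put
\[
a=I^{-1}\nabla g,\qquad v=a\cdot\nabla g,\qquad c=a/v,\qquad M=I^{-1}-aa^\top/v .
\]
The Cram\'er--Rao sample size is $n^*=v(\theta)/b$. Let $z=z_\theta(X_1)$ be the matrix obtained from $\nabla^2\ell_\theta(X_1)$ by subtracting from each entry its $L^2(P_\theta)$ projection on the constants and the scores. Define
\begin{equation}\label{R}
H=\nabla^2g+v\,\E_\theta[\nabla^2(c\cdot\nabla\ell_\theta)],\qquad
R=\frac{\tr\{(I^{-1}H)^2\}}{2v}+\frac{\E_\theta[(za)^\top M(za)]}{v}.
\end{equation}
Inside the expectation, $\nabla^2$ acts on both $c(\theta)$ and $\nabla\ell_\theta$. The second term of $R$ vanishes when $d=1$, and also in full exponential families.

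A \emph{gradient line} is a maximal solution of $\dot\theta=c(\theta)$ in $\Theta_+$. Since $c\cdot\nabla g=1$, we may parametrize it so that $g(\theta(t))=t$. A continuous function $r$ on $\Theta_+$ is an \emph{attainable regret} if there are $b$-valid procedures $(N_b,T_b)$, for all $b>0$, such that
\[
\E_\theta N_b\le v(\theta)/b+r(\theta)+o(1)\quad\text{as }b\to0,
\]
uniformly on compact subsets of $\Theta_+$. We stress that \eqref{valid} is required exactly, on all of $\Theta$.

\begin{theorem}\label{main}
Assume (C1)--(C3). A continuous function $r$ on $\Theta_+$ is an attainable regret if and only if
\begin{equation}\label{crit}
\int\Big\{4\dot f(t)^2+\frac{r-R}{v}(\theta(t))\,f(t)^2\Big\}\,dt\ge0
\end{equation}
for every gradient line $\theta(t)$ and every smooth $f$ with compact support in its interval of definition. In particular, $R$ is attainable. If $g$ takes all real values on every gradient line, then no other attainable regret satisfies $r\le R$.
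\end{theorem}

Differential inequalities of this type occur in fixed-sample second-order theory; see Levit (1980) and Ghosh and Sinha (1981). The proof occupies the rest of the section. A single exact identity yields both the lower and the upper bound.

\subsection{Likelihood expansions and an identity}

Let $L_n(\theta)=\sum_{i\le n}\ell_\theta(X_i)$. Fix a compact set $K'\subset\Theta$ with interior $U$, and let $\hat\theta_n$ be a measurable maximizer of $L_n$ over $K'$. A hat on a function means evaluation at $\hat\theta_n$. Put
\[
J_n=-n^{-1}\nabla^2L_n(\hat\theta_n),\qquad Z_n=\sqrt n\,(\hat I-J_n).
\]
Let $W(X_i)$ list the centered derivatives of $\ell_\theta(X_i)$ of orders one to five, and let $\bar W_n$ be their average. We use two standard consequences of (C3), valid for $\theta\in U$.
\begin{enumerate}
\item[(F1)] Outside an event of probability $O(n^{-q})$ for every $q$, we have $\nabla L_n(\hat\theta_n)=0$, and $(\hat\theta_n,J_n)$ equals a smooth function of $(\theta,\bar W_n)$ plus $O(|\bar W_n|^4)$. The function takes the value $(\theta,I(\theta))$ at $\bar W_n=0$, and the bounds are locally uniform in $\theta$. This is the expansion of Bhattacharya and Ghosh (1978), obtained by applying the implicit function theorem to the cubic Taylor polynomial of the likelihood equation.
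\item[(F2)] W.p.1, $\hat\theta_n\to\theta$ and $n^{-1}\nabla^kL_n(\eta)\to\E_\theta\nabla^k\ell_\eta$ uniformly on $K'$, for all $k\ge1$. If a continuous prior density is supported in $U$ and is positive at $\theta$, then w.p.1 the posterior density of $u=\sqrt n(\eta-\hat\theta_n)$ converges locally uniformly to the $N(0,I(\theta)^{-1})$ density. This is Laplace's approximation; see Johnson (1970).
\end{enumerate}
In (F1), the linear term of $\hat\theta_n-\theta$ is $I^{-1}\nabla L_n(\theta)/n$. Since $\partial_kI_{ij}=-\E\ell_{ijk}-\E\ell_{ij}\ell_k$, where subscripts on $\ell$ denote derivatives, the linear term of $\hat I-J_n$ is the average of the $z(X_i)$. Thus $Z_n=n^{-1/2}\sum_{i\le n}z(X_i)+o(1)$ w.p.1.

Now let $K'\subset\Theta_+$, and define
\[
F_n(\eta)=g(\eta)/b+c(\eta)\cdot\nabla L_n(\eta).
\]
With $t=bn$, Taylor's formula and (F2) give
\begin{align}
F_n\Big(\hat\theta_n+\frac u{\sqrt n}\Big)&=\frac{\hat g}b+\lambda_n\cdot u+\frac12u^\top\Big\{\frac{\nabla^2g}t+\E_\theta\nabla^2(c\cdot\nabla\ell_\theta)\Big\}u+\Big(1+\frac1t\Big)o(1),\label{taylor}\\
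\lambda_n&=\sqrt n\,(1/t-1/\hat v)\,\nabla g(\hat\theta_n)+Z_n\hat c .\label{lambda}
\end{align}
The $o(1)$ holds w.p.1 as $n\to\infty$, uniformly in $b$ and in bounded $u$. At $t=v(\theta)$, the matrix in braces is $H/v$.

By a \emph{smooth prior} we mean a probability density $\pi=\varphi^2$ with $\varphi\in C_c^\infty(\Theta_+)$. On $\{\pi>0\}$ put $h_\pi=\dv(\pi a)/(v\pi)$, and let $\mathcal E(\pi)=\int vh_\pi^2\pi\,d\theta$, which is finite. For a procedure $(N,T)$ define
\[
Y=\frac Tb-F_N(\theta),\qquad
\Lambda(\theta)=\E_\theta N-\frac vb+\frac v{b^2}\big[\E_\theta(T-g)^2-b\big].
\]
The next lemma is a sequential van Trees inequality (compare Gill and Levit, 1995) with its remainder retained.

\begin{lemma}\label{ident}
If $\int\E_\theta(N+T^2)\,\pi\,d\theta<\infty$, then
\[
\int\Lambda\,\pi\,d\theta=\int v\,\E_\theta(Y-h_\pi)^2\,\pi\,d\theta-\mathcal E(\pi).
\]
\end{lemma}

\begin{proof}
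Put $D=c\cdot\nabla L_N+h_\pi$, so that $Y-h_\pi=(T-g)/b-D$. Since $c^\top Ic=1/v$, Wald's identities give $\E_\theta D^2=\E_\theta N/v+h_\pi^2$. On $\{N=n\}$ we have $vD\pi e^{L_n}=\dv(\pi ae^{L_n})$. Integration by parts with the data fixed gives
\[
\int(T-g)\dv(\pi ae^{L_n})\,d\theta=\int v\pi e^{L_n}d\theta .
\]
Integrate over the data in $\{N=n\}$ and sum over $n$; the Cauchy--Schwarz inequality justifies the interchange. This yields $\int v\,\E_\theta[(T-g)D]\,\pi\,d\theta=\int v\pi\,d\theta$. Expanding the square finishes the proof.
\end{proof}

\subsection{A lower bound for all procedures}

\begin{proposition}\label{lower}
For every family of $b$-valid procedures and every smooth prior,
\[
\liminf_{b\to0}\int(\E_\theta N-v/b)\,\pi\,d\theta\ge\int R\,\pi\,d\theta-\mathcal E(\pi).
\]
\end{proposition}

\begin{proof}
Work along a sequence attaining the lower limit, which we may assume is not $+\infty$. Choose $K'\subset\Theta_+$ with $U$ containing the support of $\pi$. Probabilities below refer to the joint law of $\theta\sim\pi$ and the data. Let
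\[
\Xi=\int v(\eta)\{T/b-F_N(\eta)-h_\pi(\eta)\}^2\,\pi(\eta\mid X_1,\dots,X_N)\,d\eta .
\]
Validity gives $\Lambda\le\E_\theta N-v/b$. By Lemma \ref{ident}, $\E\Xi$ is bounded, and it suffices to show that $\liminf\E\Xi\ge\int R\pi\,d\theta$.

The posterior variance of $g$ at time $N$ has expectation at most $b$. At each fixed time it is positive w.p.1 and free of $b$. Hence $N\to\infty$ in probability, and the almost sure limits above hold in probability at time $N$.

Let $\|\cdot\|_A$ be the $L^2$ norm for the law $N(0,I(\theta)^{-1})$ restricted to $\{u:u^\top I(\theta)u\le A\}$. By (F2) and the continuity of $v$ and $h_\pi$ at $\theta$,
\begin{equation}\label{xi}
\Xi^{1/2}\ge\{1-o_P(1)\}\,v(\theta)^{1/2}\inf_{y\in\mathbb R}\big\|y-F_N(\hat\theta_N+u/\sqrt N)\big\|_A-o_P(1).
\end{equation}
Put $t=bN$. Since $\Xi=O_P(1)$, \eqref{taylor} and \eqref{xi} imply $\lambda_N=O_P(1+1/t)$. Divide \eqref{lambda} by $\sqrt N(1+1/t)$ and use $Z_N/\sqrt N\to0$. We obtain $(1-t/\hat v)/(1+t)\to0$, so $bN\to v(\theta)$ in probability. Along a subsequence this also holds in $P_\theta$-probability for almost every $\theta$. By Anscombe's theorem, $(\theta,Z_N)$ then converges in law to $(\theta,Z)$, where, given $\theta$, $Z$ is centered normal with the covariance of $z$.

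Linear and even functions of $u$ are orthogonal for $\|\cdot\|_A$. The infimum in \eqref{xi} therefore equals
\[
\{\kappa_A\,\lambda_N^\top I^{-1}\lambda_N+q_A(\theta)\}^{1/2}+o_P(1),
\qquad q_A=\inf_y\big\|y-u^\top Hu/(2v)\big\|_A^2 ,
\]
where $\kappa_A\uparrow1$ and $q_A\uparrow\tr\{(I^{-1}H)^2\}/(2v^2)$ as $A\to\infty$. Since $I^{-1}\ge M$ and $M\nabla g=0$, formula \eqref{lambda} gives
\[
\lambda_N^\top\hat I^{-1}\lambda_N\ge(Z_N\hat c)^\top\hat M(Z_N\hat c),
\]
and replacing $\hat I$ by $I$ changes the left side by a factor $1+o_P(1)$. Fatou's lemma now yields
\[
\liminf\E\Xi\ge\int v\big\{\kappa_A\E_\theta[(zc)^\top M(zc)]+q_A\big\}\pi\,d\theta .
\]
Let $A\to\infty$ and recall that $c=a/v$.
\end{proof}

\subsection{A three-stage procedure}

Let $K\subset\Theta_+$ be compact, and choose $K'\subset\Theta_+$ with $K\subset U$. For $h\in C^\infty(\Theta_+)$ put
\[
R_h=R+v\,(2c\cdot\nabla h+h^2),\qquad\tilde h=h+\tr(I^{-1}H)/(2v).
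\]
We estimate $v$ by $\tilde v_n=\hat v+\hat a^\top(\hat I-J_n)\hat a$, a linearization of the variance estimate based on observed information. Let $v_0=\min_{K'}v$, let $\rho\in(1/2,1)$, and let $e$ be a smooth function. Write $[x]$ for $x$ rounded at random to an adjacent integer, with mean $x$. Following the triple sampling scheme of Hall (1981), take the cumulative sample sizes
\begin{equation}\label{three}
N_1=\Big[\frac{v_0}{4b}\Big],\qquad N_2=\Big[\frac{\rho\,v(\hat\theta_{N_1})}b\Big],\qquad N_3=\Big[\frac{\tilde v_{N_2}}b+e(\hat\theta_{N_2})\Big],
\end{equation}
with $N_3$ truncated to the integers between $(2-\rho)N_2$ and $3N_2$. The estimator is
\[
T=g(\hat\theta_{N_3})+b\,\tilde h(\hat\theta_{N_3}).
\]

\begin{proposition}\label{upper}
Given $K$, $h$ and $\eps>0$, one can choose $\rho$ and $e$ so that, for all small $b$ and all $\theta\in K$,
\[
\E_\theta(T-g)^2\le b-2b^3,\qquad\E_\theta N_3\le v/b+R_h+\eps .
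\]
\end{proposition}

\begin{proof}
We first show that the second-order terms have limits, without computing them. We then identify the combination $\Lambda$ through Lemma \ref{ident}.

\emph{Step 1: the limits exist.} Put $\tau=\sqrt b$, $N_0=0$ and $t_j=bN_j$. Write $O_*(\tau^k)$ for a variable whose $L^q$ norm is $O(\tau^k)$ for every $q$, locally uniformly in $\theta\in U$. Let $d_j$ be the rounding error in $N_j$ before truncation, and let
\[
\xi_j=(N_j-N_{j-1})^{-1/2}\sum_{N_{j-1}<i\le N_j}W(X_i).
\]
Each stage size lies between two positive constants times $1/b$. Hence $\xi_j=O_*(1)$, and a union bound shows that (F1) applies at each $N_j$. Since $2-\rho<1/\rho<3$, the truncation acts with probability $O(b^q)$ for every $q$. Off these negligible events,
\begin{gather*}
t_1=v_0/4+\tau^2d_1,\qquad t_2=\rho v(\hat\theta_{N_1})+\tau^2d_2,\qquad t_3=\tilde v_{N_2}+\tau^2\{e(\hat\theta_{N_2})+d_3\},\\
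\bar W_{N_j}=t_j^{-1}\sum_{i\le j}(t_i-t_{i-1})^{1/2}\,\tau\xi_i .
\end{gather*}
By induction on $j$, the variables $t_j$, $\bar W_{N_j}$ and $T$ are smooth functions of $(\theta,\tau\xi,\tau^2d,\tau^2)$ up to $O_*(\tau^4)$, and the function representing $\bar W_{N_j}$ vanishes at $\xi=0$. Taylor's formula gives
\begin{align*}
T-g&=\tau Q_1+\tau^2Q_2+\tau^3Q_3+O_*(\tau^4),\\
t_3&=v+\tau Q_1'+\tau^2(Q_2'+e+d_3)+O_*(\tau^3),
\end{align*}
with coefficients smooth in $\theta$. Here $Q_1$ and $Q_1'$ are linear forms in $\xi$; $Q_2-\tilde h$ and $Q_2'$ are quadratic forms in $\xi$, the latter free of $e$; and $Q_3$ is a combination of monomials of the types $\xi\xi\xi$, $\xi$ and $d_j\xi$.

Given the earlier stages and $d_j$, the vector $\xi_j$ has mean zero and covariance $\Sigma=\operatorname{Cov}W$. Its third moments are $\tau(t_j-t_{j-1})^{-1/2}$ times those of $W$, and its fourth moments are normal up to $O(\tau^2)$. Also, $d_j$ has mean zero given the earlier stages. Successive conditioning shows the following.
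\begin{enumerate}
\item[(a)] The first two moments of $\xi$ are exactly those of three independent $N(0,\Sigma)$ vectors, and $\xi$ converges in law to such vectors.
\item[(b)] The third moments divided by $\tau$, and the fourth moments, converge locally uniformly to continuous functions of $\theta$.
\item[(c)] Every monomial $d_j\xi\xi$ has expectation zero.
\end{enumerate}
From the linear term of the MLE, $\E Q_1^2=a^\top Ia/v=1$. Therefore
\[
b^{-2}\{\E_\theta(T-g)^2-b\}=2\tau^{-1}\E Q_1Q_2+\E(Q_2^2+2Q_1Q_3)+O(\tau)
\]
has a continuous, locally uniform limit. Likewise $\E_\theta N_3-v/b\to e+e_0$ locally uniformly, where $e_0=\E Q_2'$ is smooth on $U$ and free of $e$. So $\Lambda$ converges locally uniformly to a continuous function $\Lambda_0$.

\emph{Step 2: the value of $\Lambda_0$.} Write $N=N_3$. Since $c\cdot\nabla L_N(\theta)=Q_1/\tau+O_*(1)$, we have $Y=O_*(1)$. Put
\[
u=\sqrt N(\theta-\hat\theta_N),\qquad\Delta=\sqrt N(\tilde v_{N_2}-\tilde v_N).
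\]
Then $\sqrt N\{t_3-v(\hat\theta_N)\}=\Delta+a^\top Z_Na+o_P(1)$. Substituting in \eqref{taylor} and \eqref{lambda} gives
\[
Y=\tilde h-\big(IMZ_Nc-v^{-2}\Delta\,\nabla g\big)\cdot u-\frac{u^\top Hu}{2v}+o_P(1).
\]
By (a), $(u,Z_N,\Delta)$ is asymptotically centered normal. Its three components are asymptotically independent, because $z$ is orthogonal to the scores and $\bar W_{N_2}-\bar W_N$ is asymptotically uncorrelated with $\bar W_N$. The limiting covariances are $I^{-1}$ for $u$, that of $z$ for $Z_N$, and $(\rho^{-1}-1)\omega$ for $\Delta$. Here $\omega(\theta)$ is the asymptotic variance of $\sqrt n(\tilde v_n-v)$, which is continuous and free of $\rho$. Using $MIM=M$, we obtain
\[
\E_\theta Y\to h,\qquad v\,\V_\theta[Y]\to R+(\rho^{-1}-1)\omega/v^2 .
\]
For a smooth prior supported in $U$, integration by parts gives
\[
\int v\{(h-h_\pi)^2-h_\pi^2\}\pi\,d\theta=\int(vh^2+2a\cdot\nabla h)\,\pi\,d\theta .
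\]
Lemma \ref{ident} and dominated convergence now show that $\Lambda_0$ and $R_h+(\rho^{-1}-1)\omega/v^2$ have the same integral against every such prior. Both are continuous, so they agree on $U$.

\emph{Step 3: calibration.} Choose $\rho$ so that $(\rho^{-1}-1)\omega/v^2\le\eps/4$ on $K$, and then a smooth $e$ equal to $R_h+\eps/2-e_0$ on $K$. Uniformly on $K$, we have $\E_\theta N_3-v/b\to R_h+\eps/2$. By Step 2, $vb^{-2}\{\E_\theta(T-g)^2-b\}$ converges uniformly on $K$ to a limit that is at most $-\eps/4$. Both claims follow.
\end{proof}

\subsection{Choosing the bias}

The function $bh$ is the leading bias of $T$. Condition \eqref{crit} holds on each line separately, and we must produce from it one $h$ that is smooth in all the variables.

\begin{lemma}\label{riccati}
If $r$ satisfies \eqref{crit}, then for every compact $K\subset\Theta_+$ and $\eps>0$ there is $h\in C^\infty(\Theta_+)$ with $R_h\le r+\eps$ on $K$.
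\end{lemma}

\begin{proof}
Put $\Psi=(r-R)/v$. As $v$ is bounded on $K$, it suffices to obtain $2c\cdot\nabla h+h^2\le\Psi+\eps$ on $K$ for arbitrary $\eps$. Let $\Phi_t$ be the flow of $c$. Define
\[
w^\pm(\theta)=\inf_f\int_{\pm t\ge0}\{4\dot f^2+\Psi(\Phi_t\theta)f^2\}\,dt,
\]
over Lipschitz $f$ with $f(0)=1$ and compact support in the time interval of the orbit of $\theta$. Each such $f$ remains admissible near $\theta$, and its integral is continuous there. So $w^\pm$ are upper semicontinuous and locally bounded above. By mollification, \eqref{crit} extends to Lipschitz $f$ and gives $w^++w^-\ge0$. Hence $h_0=w^-/2$ is locally bounded.

Take $f$ admissible at $\theta$, a small $s>0$, and $k=h_0(\theta)/2$. The function equal to $e^{kt}$ on $[-s,0]$ and to $e^{-ks}f(t+s)$ for $t\le-s$ competes in $w^-(\Phi_s\theta)$. Thus $w^-(\Phi_s\theta)\le e^{-2ks}w^-(\theta)+s\{4k^2+\Psi(\theta)\}+o(s)$. That is, locally uniformly in $\theta$,
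\[
2\{h_0(\Phi_s\theta)-h_0(\theta)\}\le s\{\Psi(\theta)-h_0(\theta)^2\}+o(s).
\]
Summing over fine partitions shows first that $h_0(\Phi_t\theta)-Ct$ is locally nonincreasing for a suitable $C$, so that $h_0$ is Riemann integrable along orbits. It then gives
\begin{equation}\label{ric}
2\{h_0(\Phi_s\theta)-h_0(\theta)\}\le\int_0^s(\Psi-h_0^2)(\Phi_t\theta)\,dt .
\end{equation}

Fix $s$ so small that the flow exists up to time $s$ near $K$, and $s^{-1}\int_0^s\Psi\circ\Phi_t\,dt\le\Psi+\eps/2$ on $K$. On the compact set $\bigcup_{0\le t\le s}\Phi_tK$, the bounded semicontinuous function $h_0$ is a bounded pointwise limit of continuous functions, and hence of polynomials $\phi_j$. The functions $h_j=s^{-1}\int_0^s\phi_j\circ\Phi_t\,dt$, $j\ge1$, are smooth near $K$, and $c\cdot\nabla h_j=(\phi_j\circ\Phi_s-\phi_j)/s$. By \eqref{ric} and Jensen's inequality, the continuous functions
\[
(2c\cdot\nabla h_j+h_j^2-\Psi-\eps/2)^+
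\]
tend to zero pointwise and boundedly on $K$, hence weakly in $C(K)$. By Mazur's lemma, some finite convex combination of them is at most $\eps/2$ on $K$. Since $2c\cdot\nabla h+h^2$ is convex in $h$, the same combination of the $h_j$, multiplied by a cutoff equal to one near $K$, has the required property.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Necessity.} If $r$ is attainable, Proposition \ref{lower} gives $\int(r-R)\pi\,d\theta+\mathcal E(\pi)\ge0$ for every smooth prior. Near a compact segment of a gradient line, use flow coordinates $(t,y)$ in which $t=g$, $c=\partial_t$, and the line is $y=0$. Write $d\theta=j(t,y)\,dt\,dy$. For a smooth bump function $\chi(y)$, take $\pi$ proportional to $f(t)^2\chi(y)^2/(vj)$. Then $h_\pi=2\dot f/f$, and so
\[
\iint\Big\{4\dot f^2+\frac{r-R}vf^2\Big\}\chi^2\,dt\,dy\ge0 .
\]
Concentrating $\chi$ at $y=0$ gives \eqref{crit}. When $d=1$, the variable $y$ is absent.

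\emph{Sufficiency.} Fix a compact $K_0\subset\Theta_+$ and $\eps>0$. Choose $s>0$ so that the closed $2s$-neighborhood $K$ of $K_0$ lies in $\Theta_+$. Take $h$ from Lemma \ref{riccati} and the procedure \eqref{three} from Proposition \ref{upper}. For each $\theta\in\Theta$, let $V_\theta\subset\Theta$ be a closed ball about $\theta$, of radius at most $s$, on which $|g-g(\theta)|\le1$. By (F1), there is $m_\theta\ge1$ such that the plug-in MLE over a compact neighborhood of $V_\theta$ has mean squared error at most $m_\theta/n$ on $V_\theta$, for every sample size $n$.

Run the localizing rule \eqref{loc} with error level $b^8$, and let
\[
B=\{\sigma\le\lfloor v_0/(4b)\rfloor,\ V_\vartheta\subset K\}.
\]
On $B$, complete the procedure \eqref{three}, counting the $\sigma$ observations already taken as part of its first stage. Off $B$, take $\lceil m_\vartheta b^{-3}\rceil$ fresh observations and use the plug-in MLE attached to $V_\vartheta$. In both cases, project the estimate onto the interval $g(V_\vartheta)$.

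Let $\theta\in\Theta$ be arbitrary. By \eqref{locerr}, the event $\{\theta\notin V_\vartheta\}$ contributes at most $b^8$ to the mean squared error. On $\{\theta\in V_\vartheta\}$ the projection does not increase the error. The part of this event outside $B$ contributes at most $b^3$. The part inside $B$ is empty unless $\theta\in K$, and then it contributes at most $b-2b^3$. Hence the procedure is $b$-valid for all $b$ below a threshold that does not depend on $\theta$.

If $\theta\in K_0$, then $\theta\in V_\vartheta$ implies $V_\vartheta\subset K$. Lemma \ref{loclem} and Markov's inequality with $q=9$ give $P_\theta(B^c)=O(b^8)$. Off $B$ at most $3\sigma b^{-3}$ observations are taken. By the Cauchy--Schwarz inequality, uniformly on $K_0$,
\[
\E_\theta N\le\E_\theta N_3+O(b\log(1/b))\le v/b+r+3\eps\quad\text{for small }b.
\]
Apply this to compact sets $K_0^{(i)}$ whose interiors increase to $\Theta_+$, with $\eps=1/i$, and choose thresholds $b_i\downarrow0$ below which the $i$th construction works. Use the $i$th procedure for $b_{i+1}<b\le b_i$, and that of Theorem \ref{exist} for $b>b_1$. This shows that $r$ is attainable.

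Finally, $r=R$ satisfies \eqref{crit}. If a gradient line is defined on all of $\mathbb R$, insert $f(t/L)$ with $f(0)=1$ in \eqref{crit} and let $L\to\infty$. The derivative term tends to zero, so an attainable $r\le R$ must equal $R$ on that line.\qed

\section{Illustrations}\label{S4}

In exponential families, (C2) becomes an explicit growth condition.

\begin{proposition}\label{expfam}
Let $p_\theta=\exp\{\theta\cdot S(x)-\kappa(\theta)\}$ be a minimal exponential family, with $\theta$ in any subset of the natural parameter space. Then (C2) holds if and only if, for some $C$ and all $\theta$,
\begin{equation}\label{growth}
\log^+|g(\theta)|\le C\{1+|\theta|+|\kappa(\theta)|\}.
\end{equation}
\end{proposition}

\begin{proof}
Give an affine function $f=y-\eta\cdot S$ the norm $\|f\|=|y|+|\eta|$, and put $f_\eta=-\log p_\eta$. Under (C2), for large $|g(\eta)|$ we have $\delta\log|g(\eta)|\le f_\eta\le\|f_\eta\|(1+|S|)$ with $P_\theta$-probability at least $\delta$. Since $P_\theta(|S|>C_0)<\delta$ for some $C_0$, \eqref{growth} follows.

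Conversely, minimality and compactness of the unit sphere give $\delta_0>0$ such that $P_\theta(|f|\ge\delta_0\|f\|)\ge\delta_0$ for all affine $f$. Since $\nu(p_\eta\ge e^y)\le e^{-y}$, we have $\sup_\eta P_\theta(f_\eta\le-y)\le\delta_0/2$ for large $y$. If $|g(\eta)|$ is large, then \eqref{growth} gives $\|f_\eta\|\ge\log|g(\eta)|/(2C)$. Hence $f_\eta\ge\delta_0\log|g(\eta)|/(2C)$ with $P_\theta$-probability at least $\delta_0/2$, which gives (C2).
\end{proof}

On an open connected subset of the natural parameter space, (C3) holds for every smooth $g$. The two topologies agree because affine functions of $S$ converge in probability only if their coefficients converge.

\subsection{Illustration 1: which gamma functions can be estimated}

For a gamma population with shape $\alpha$ and scale $\beta$, we have $\theta=(\alpha,-1/\beta)$ and $\kappa=\log\Gamma(\alpha)+\alpha\log\beta$. Thus $g(\alpha,\beta)$ can be estimated with every prescribed mean squared error if and only if it is continuous and, for some $C$,
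\begin{equation}\label{gam}
\log^+|g|\le C\,G,\qquad G=1+\alpha+\beta^{-1}+|\log\Gamma(\alpha)+\alpha\log\beta| .
\end{equation}
For known $\alpha$ this reads $|g(\beta)|\le C(1+\beta)^Ce^{C/\beta}$. No derivative or monotonicity is needed, and the condition cannot be weakened.

Now let $\alpha>0$ be unknown. The four functions of Hu et al.\ (2023) split into two groups. The rate $1/\beta$ and the survival probability satisfy \eqref{gam}. The mean and the variance do not: let $\beta\to\infty$ with $\alpha<1/C$ fixed. \emph{No sequential procedure estimates the gamma mean or variance with bounded mean squared error when the shape is unrestricted.} The same argument excludes the scale and every quantile.

The bounds $\Gamma(\alpha)\ge1/2$ and $\Gamma(\alpha)\ge1/(2\alpha)$ give $\alpha\log\beta\le G$ and $|\log\alpha|\le G$. Hence the mean and the variance do satisfy \eqref{gam} on $\{\alpha>\alpha_0\}$, for any $\alpha_0>0$. They also give $|\log\beta|\le G(1+e^G)$, so the logarithm of the mean satisfies \eqref{gam} with no restriction.

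For $\alpha\ge1$ the gamma form can even be dropped. A log-concave density $p$ with mean $\mu$, mode $m$ and standard deviation $s$ satisfies the classical bounds $p\le1/s$, $p(x)|x-m|\le1$ and $|\mu-m|\le\sqrt3\,s$. Thus $p(x)\le3/|x-\mu|$, which gives (C2) for the mean. The mean is continuous on this class (Cule and Samworth, 2010). By Theorem \ref{exist}, the mean of an arbitrary log-concave density can be estimated with any prescribed mean squared error.

\subsection{Illustration 2: the cost of not knowing the gamma shape}

Let $g$ be a smooth function of $\mu=\alpha\beta$ with $g'\ne0$, satisfying \eqref{gam} on $\{\alpha>\alpha_0\}$ for some $\alpha_0\ge0$. In the coordinates $(\mu,\alpha)$, with $\psi'$ the trigamma function,
\[
I=\operatorname{diag}\Big(\frac\alpha{\mu^2},\ \psi'(\alpha)-\frac1\alpha\Big),\qquad v=\frac{\mu^2g'^2}\alpha,\qquad c\cdot\nabla\ell=\frac{\alpha(x-\mu)}{\mu^2g'} .
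\]
Hence $H_{\mu\mu}=3g''+4g'/\mu$, $H_{\mu\alpha}=-g'/\alpha$, $H_{\alpha\alpha}=0$ and $z=0$, so that
\[
R=\frac1{2\alpha}\Big(4+\frac{3\mu g''}{g'}\Big)^2+\zeta(\alpha),\qquad\zeta(\alpha)=\frac1{\alpha^2\psi'(\alpha)-\alpha}.
\]
The first term is the value of $R$ for known shape, and $\alpha$ is constant on gradient lines. By Theorem \ref{main}, ignorance of the shape shifts the attainable regrets by exactly $\zeta(\alpha)$. Since $1/(2\alpha^2)<\psi'(\alpha)-1/\alpha<1/\alpha^2$, this cost is \emph{strictly between one and two observations}, whatever $g$ may be.

For $g=\log\mu$, the regret $1/(2\alpha)+\zeta(\alpha)$ is attainable and cannot be lowered anywhere without being raised elsewhere. For $g=\mu$ and $\alpha_0>0$, we have $R=8/\alpha+\zeta(\alpha)$. Hardy's inequality $\int_0^\infty4\dot f^2\,dt\ge\int_0^\infty t^{-2}f^2\,dt$, whose constant is sharp, shows that a continuous regret depending only on $\alpha$ is attainable if and only if it is at least $7/\alpha+\zeta(\alpha)$.

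\subsection{Illustration 3: the normal mean and variance}

For a normal population with unknown mean $\mu$ and variance $w$, both parameters satisfy \eqref{growth}, and $I^{-1}=\operatorname{diag}(w,2w^2)$. For $g=\mu$, the only nonzero entries of $H$ are $H_{\mu w}=H_{w\mu}=1/w$, so $R=2$. Two extra observations suffice for the exact guarantee, and no smaller constant does.

For $g=w$ we have $v=2w^2$ and $H=\operatorname{diag}(2,4/w)$, so $R=17$. By Hardy's inequality, the least attainable constant regret is $15$. The transformation of Zacks and Khan (2011), used by Hu et al.\ (2023), gives up one observation and reduces this problem to a gamma mean with known shape $1/2$. Its best constant regret is $1+7/\alpha=15$, so the reduction loses nothing at second order.

In contrast, the lognormal mean $e^{\mu+w/2}$ violates \eqref{growth} as $w\to\infty$ with $\mu=0$. It has no $b$-valid procedure for any $b$.

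\subsection{Illustration 4: the Cauchy location}

Let the population be Cauchy with location $g=m$ and scale $s$. The bound $p(x)\le1/|x-m|$ gives (C2), and (C1) and (C3) are immediate. If $s$ is known, then $H=0$ by symmetry and $M=0$, so $R=0$. The exact guarantee is then available with $\E N\le2s^2/b+o(1)$, that is, with no excess at all.

If $s$ is unknown, we may compute at $(m,s)=(0,1)$ by invariance. Write $X=\tan(\phi/2)$ with $\phi$ uniform. The scores are $\sin\phi$ and $-\cos\phi$, and $\ell_{ms}=-\sin\phi-\frac12\sin2\phi$. Also $\E\ell_{mms}=1/2$ and $\E\ell_{mmm}=\E\ell_{mss}=0$. Thus $v=2$, $H_{ms}=1$, $H_{mm}=H_{ss}=0$, $M=\operatorname{diag}(0,2)$ and $z_{ms}=-\frac12\sin2\phi$. The two terms of \eqref{R} are $2$ and $1/2$, and the least attainable constant regret is $5/2$. With a nuisance parameter, therefore, part of the loss due to curvature survives under every stopping rule.

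\section{Conclusions}\label{S5}

Under (C1), estimation with any prescribed mean squared error is possible exactly when the target is continuous and satisfies (C2). In smooth models the guarantee then costs a bounded number of observations beyond $n^*$, and \eqref{crit} describes every attainable bound on that number. Remote parts of the model decide whether a guarantee exists, but the safeguard against them adds nothing to the sample size at second order.

The risk bounds proved here are exact for every $b$, while the sample size statements are asymptotic and concern points where $\nabla g\ne0$. The covering in \eqref{loc} and the thresholds $b_i$ are not explicit. Numerical versions for particular models, and the optimal cost at critical points of $g$, remain to be worked out.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anscombe, F. J. (1952). Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} 48, 600--607.

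Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.

Birnbaum, A. and Healy, W. C. (1960). Estimates with prescribed variance based on two-stage sampling. \emph{Ann. Math. Statist.} 31, 662--676.

Blum, J. R. and Rosenblatt, J. (1966). On some statistical problems requiring purely sequential sampling schemes. \emph{Ann. Inst. Statist. Math.} 18, 351--355.

Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Statist.} 4, 254--270.

Efron, B. (1975). Defining the curvature of a statistical problem. \emph{Ann. Statist.} 3, 1189--1242.

Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. \emph{Ann. Statist.} 9, 1334--1338.

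Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Grambsch, P. (1983). Sequential sampling based on the observed Fisher information to guarantee the accuracy of the maximum likelihood estimator. \emph{Ann. Statist.} 11, 68--77.

Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. \emph{Ann. Statist.} 9, 1229--1238.

Hoeffding, W. and Wolfowitz, J. (1958). Distinguishability of sets of distributions. \emph{Ann. Math. Statist.} 29, 700--718.

Hu, J., Alanazi, I. and Wang, Z. (2023). Estimating a function of the scale parameter in a gamma distribution with bounded variance. arXiv preprint.

Johnson, R. A. (1970). Asymptotic expansions associated with posterior distributions. \emph{Ann. Math. Statist.} 41, 851--864.

Levit, B. Y. (1980). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25, 552--568.

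Mahmoudi, E. and Roughani, G. (2015). Bounded risk estimation of the scale parameter of a gamma distribution in a two-stage sampling procedure. \emph{Sequential Anal.} 34, 25--38.

Mendo, L. (2024). Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705.

Okamoto, I., Amari, S. and Takeuchi, K. (1991). Asymptotic theory of sequential estimation: differential geometrical approach. \emph{Ann. Statist.} 19, 961--981.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 659--680.

Simons, G. (1968). On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. \emph{Ann. Math. Statist.} 39, 1946--1952.

Singh, R. (1963). Existence of bounded length confidence intervals. \emph{Ann. Math. Statist.} 34, 1474--1485.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.

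Tahir, M. (1994). Asymptotically optimal sequential point estimation of the mean of an exponential family. \emph{Statist. Sinica} 4, 353--360.

Takada, Y. (1998). The nonexistence of procedures with bounded performance characteristics in certain parametric inference problems. \emph{Ann. Inst. Statist. Math.} 50, 325--335.

Takeuchi, K. and Akahira, M. (1988). Second order asymptotic efficiency in terms of asymptotic variances of the sequential maximum likelihood estimation procedures. In \emph{Statistical Theory and Data Analysis II}, 191--196. North-Holland.

Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \emph{Ann. Statist.} 5, 984--995.

Woodroofe, M. (1985). Asymptotic local minimaxity in sequential point estimation. \emph{Ann. Statist.} 13, 676--688.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.

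Yu, K. F. (1989). On fixed-width confidence intervals associated with maximum likelihood estimation. \emph{J. Theoret. Probab.} 2, 193--199.

Zacks, S. and Khan, R. A. (2011). Two-stage and sequential estimation of the scale parameter of a gamma distribution with fixed-width intervals. \emph{Sequential Anal.} 30, 297--307.

}
\end{document}
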